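# The Smallest Possible Fluctuations of Bandit Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how concentrated the regret of a bandit algorithm can be in a fixed Gaussian environment, when each sub-optimal arm may be played $\rho$ times as often, in expectation, as the Lai–Robbins bound requires. Fan and Glynn (2022) proved central limit theorems (CLTs) for Thompson sampling and UCB in which the variance grows like $\log T$. We show that this is the optimal order of the variance of regret for exactly one value of $\rho$. For $\rho<2$, the variance grows polynomially. For $\rho=2$, UCB is optimal in generic environments, with the exact constant, among algorithms that avoid polynomial variance. For $\rho>2$, the variance can tend to zero in every environment, and the optimal power of $\log T$ is $2-\rho$. The same transition occurs at $\rho=p$ for the $p$-th absolute central moment. No algorithm attaining the Lai–Robbins bound can satisfy a CLT with smaller variance than UCB on an open set of environments, whatever the centering. Nevertheless, one such algorithm has eventually deterministic regret whenever no gap is a Liouville number.

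## 1 Introduction

In the multi-armed bandit problem, the smallest possible expected regret has been known since Lai and Robbins (1985). With unit-variance Gaussian rewards, a consistent algorithm must play an arm with gap $\Delta_k$ about $2\log(T)/\Delta_k^2$ times by time $T$. Thompson sampling (TS) and UCB attain this bound. Much less is known about how closely the regret on a single run can be made to follow its expectation.

Fan and Glynn (2022) described the fluctuations for these two algorithms. When either is tuned to explore $\rho$ times the Lai–Robbins amount, its regret $R(T)$ satisfies
$$
\frac{R(T)-\rho\, C(\mu)\log T}{\sqrt{\log T}}\Rightarrow N\big(0,\,8\rho H(\mu)\big),\qquad C(\mu)=\sum_{k\ne k^*}\frac{2}{\Delta_k},\quad H(\mu)=\sum_{k\ne k^*}\frac1{\Delta_k^2}. \tag{1}
$$
The two algorithms work very differently, so their common limit raises the question of whether (1) reflects a constraint on all algorithms. It is also curious that more exploration increases the variance in (1), although it lightens the tail of the regret.

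In this paper, we find the smallest fluctuations compatible with a given exploration budget $\rho\ge1$. We measure them by the central moments $M_p=\mathbb E|R(T)-\mathbb E R(T)|^p$, $p\ge1$. With $Z$ standard normal, the results are as follows.

| Budget | Lower bound on $M_p$ | Upper bound on $M_p$ |
|---|---|---|
| $\rho<p$ | $T^{p-\rho-o(1)}$ | $O(T^{p-\rho})$, by UCB |
| $\rho=p$ | $(1-o(1))\,(8pH\log T)^{p/2}\,\mathbb E\lvert Z\rvert^p$ | the same constant, by UCB |
| $\rho>p$ | $(\log T)^{p-\rho-o(1)}$ | $O((\log T)^{p-\rho+\epsilon})$ for any $\epsilon>0$, by gap rounding |

All entries but one hold in every environment with a unique optimal arm. The exception is the middle lower bound. It applies to algorithms whose $M_p$ is sub-polynomial in every such environment, and it holds for infinitely many $T$ in environments that are generic in the sense of Baire category. We show that "generic" cannot be replaced by "almost every".

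The last row means that any constant-factor slack over the Lai–Robbins bound removes the fluctuations in (1) entirely. For each $\rho>1$, we construct an algorithm whose regret, in every environment, almost surely equals a deterministic sequence from some time on. At $\rho=1$, by contrast, the law of large numbers itself forces fluctuations. Generically, any limit law of the regret is at least as dispersed as the normal law in (1), with no regularity assumption on the algorithm.

The vanishing of the variance is not uniform over environments, and it cannot be. We also solve the locally uniform problem. Over all algorithms with logarithmic expected regret, the best asymptotic variance bound of the form $V\cdot H(\mu)\log T$ has $V=16$, and UCB with $\rho=2$ attains it.

The closest related work concerns regret tails (Audibert et al. 2009, Salomon and Audibert 2011, Fan and Glynn 2021, Panda and Agrawal 2026). The first row of the table is essentially due to Fan and Glynn (2021), as is the tail–exploration trade-off in Lemma 5. We include short proofs for completeness. The lower bound in the last row combines their change of measure with the idea of Salomon and Audibert (2011) of examining a time of order $\log T$. Chen and Lu (2026) and Wang et al. (2026) study the worst-case trade-off between regret and the variability of arm counts, where the hard gaps shrink with $T$. Chen and Lu bound this variability, up to constants, through the sensitivity of the expected count to the gap. Lemma 7 is an exact relation of the same kind for regret. To our knowledge, the second row, the upper bound in the third, and the constant $16$ are new.

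Several ingredients have precedents. Forced sampling schedules make the regret nearly deterministic (Vakili et al. 2011, Cowan and Katehakis 2019), but a schedule that ignores the gaps cannot have logarithmic expected regret in every environment. Our algorithm resembles DMED (Honda and Takemura 2010) with rounded gap estimates. Rounding is implicit in phased elimination (Auer and Ortner 2010) and central to replicable learning (Impagliazzo et al. 2022). Replicable bandit algorithms (Esfandiari et al. 2023, Komiyama et al. 2024) use a known horizon and a shared random seed, and we use neither. Our treatment of grid points is in the spirit of Hodges' superefficient estimator (see Le Cam 1953). Lower bounds through the Neyman–Pearson lemma go back to Bahadur (1964), and spread inequalities for estimators appear in Klaassen (1989).

Section 1.1 fixes notation. Section 2 gives the constructions (Theorems 1 and 2), and Section 3 gives the lower bounds (Theorems 3–5). Section 4 computes the central moments of UCB (Theorem 6). Section 5 treats uniform guarantees (Theorem 7) and non-Gaussian rewards (Proposition 1).

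### 1.1 Model and Preliminaries

There are $K\ge2$ arms, and an environment is a vector $\mu\in\mathbb R^K$. The $j$-th play of arm $k$ returns $X_k(j)\sim N(\mu_k,1)$, and these rewards are independent. We write $\widehat\mu_k(n)$ for the average of $X_k(1),\dots,X_k(n)$. An algorithm chooses the arm $A(t)$ using past observations and, possibly, independent randomization. As in Fan and Glynn (2022), it is not given the horizon. The reward at time $t$ is $Y(t)$, and $N_k(t)$ counts the plays of arm $k$ through time $t$.

Let $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$. Define
$$
R(T)=\sum_k\Delta_kN_k(T),\qquad S(T)=\sum_{k:\Delta_k>0}N_k(T),\qquad M_p(T,\mu)=\mathbb E_\mu\big|R(T)-\mathbb E_\mu R(T)\big|^p .
$$
For $\rho\ge1$, let $\Pi_\rho$ be the class of algorithms such that
$$
\limsup_{T\to\infty}\frac{\mathbb E_\mu N_k(T)}{\log T}\le\frac{2\rho}{\Delta_k^2}\qquad\text{for all }\mu\in\mathbb R^K\text{ and all }k\text{ with }\Delta_k>0. \tag{2}
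$$
Thus $\Pi_1$ consists of the algorithms attaining the Lai–Robbins bound.

Let $\Theta$ be the open set of environments with a unique optimal arm $k^*$. A property holds for *generic* $\mu$ if it holds on $\Theta$ outside a countable union of nowhere dense sets. By Baire's theorem, it then holds somewhere in every nonempty open subset of $\Theta$.

For $\mu\in\Theta$ and $s<\Delta_{\min}$, let $\mu(s)$ be the environment obtained by adding $s$ to the mean of every sub-optimal arm. We write $\mathbb P_s$ for the law and $R_s$ for the regret $R(T)$ in $\mu(s)$. Viewing $R_s$ as a function of the actions, we have
$$
R_{s+d}=R_s-d\,S(T),\qquad \frac{d}{ds}C(\mu(s))=2H(\mu(s)). \tag{3}
$$

Finally, $\Phi$ and $\phi$ are the standard normal distribution function and density. We use the bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, and the relation $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$. Unless stated otherwise, asymptotic notation may depend on the environment and the algorithm.

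## 2 Analysis of Gap Rounding

UCB plays a sub-optimal arm about $2\rho\log(T)/\widehat\Delta^2$ times, where $\widehat\Delta$ is its estimated gap. The error in $\widehat\Delta$ produces (1). We remove this error by rounding $\widehat\Delta$ down to a grid.

Fix $\lambda\ge1$ and closed sets $G_1\subseteq G_2\subseteq\dots\subseteq[0,\infty)$ containing $0$. Put $\eta_n=n^{-1/4}$ and
$$
q_n(x)=\sup\{g\in G_n:g<x\}\quad(x>0),\qquad q_n(x)=0\quad(x\le0).
$$
Then $q_n(x)\le\max(x,0)$, and $q_n(x)$ is nondecreasing in both $n$ and $x$.

The *gap rounding* algorithm first plays each arm once. At time $t>K$, let $\widehat\mu_*(t)=\max_j\widehat\mu_j(N_j(t-1))$, and call an arm attaining this maximum a *leader*. An arm $k$ with $n=N_k(t-1)$ previous plays is *due* if
$$
n\,q_n\big(\widehat\mu_*(t)-\widehat\mu_k(n)-\eta_n\big)^2<2\lambda\log t. \tag{4}
$$
Leaders are always due. The algorithm plays the due arm with the fewest previous plays, breaking ties by the smallest label.

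Our grids will satisfy $q_\infty(\Delta):=\lim_nq_n(\Delta-2\eta_n)>0$ for all $\Delta>0$, and we assume this throughout. A gap $\Delta>0$ is *resolved* if $q_n(\Delta-2\eta_n)=q_n(\Delta)$ for all large $n$. For a sub-optimal arm $k$, define
$$
\ell_k(n)=n\,q_n(\Delta_k-2\eta_n)^2,\qquad n_k(t)=\min\{n\ge1:\ell_k(n)\ge2\lambda\log t\}.
$$
Both functions are nondecreasing, and $n_k(t)\sim2\lambda\log(t)/q_\infty(\Delta_k)^2$. Lastly, $r_\mu(T)$ denotes the regret of the algorithm on the noiseless rewards $X_k(j)\equiv\mu_k$. It is a deterministic sequence.

### 2.1 Fixed Grids

We begin with a geometric grid that does not depend on $n$. The result covers all environments, including those with tied arms or with gaps lying on the grid.

**Theorem 1.** *Let $1\le\lambda<\rho$ and $G_n=\{0\}\cup\{(\rho/\lambda)^{i/2}:i\in\mathbb Z\}$. Then gap rounding belongs to $\Pi_\rho$. For every $\mu\in\mathbb R^K$,*
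$$
\mathbb P_\mu\big(R(T)=r_\mu(T)\text{ for all sufficiently large }T\big)=1, \tag{5}
$$
$$
M_p(T,\mu)=o\big((\log T)^{p-\lambda}\big)\qquad\text{for }1\le p\le\lambda. \tag{6}
$$
*In particular, for every $\rho>2$ there is an algorithm in $\Pi_\rho$ with $\operatorname{Var}_\mu R(T)\to0$ in every environment.*

*Proof of Theorem 1.* Write $q=q_n$. For each $\Delta>0$, we have $\sqrt{\lambda/\rho}\,\Delta\le q(\Delta)<\Delta$, and $q$ is constant on $(q(\Delta),\Delta]$. Hence every positive gap is resolved, and $2\lambda/q_\infty(\Delta)^2\le2\rho/\Delta^2$. The theorem follows from Lemma 1. ∎

**Lemma 1.** *Under gap rounding, for every $\mu\in\mathbb R^K$ and every sub-optimal arm $k$,*
$$
\limsup_{T\to\infty}\frac{\mathbb E_\mu N_k(T)}{\log T}\le\frac{2\lambda}{q_\infty(\Delta_k)^2},\qquad \mathbb E_\mu N_k(T)^\lambda=O(\log^\lambda T).
$$
*If all positive gaps of $\mu$ are resolved, then (5) and (6) hold.*

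*Proof of Lemma 1.* We may assume that some arm is sub-optimal. For integers $m\ge2$, let $E_m$ be the set of reward arrays such that
$$
|\widehat\mu_k(n)-\mu_k|\le\frac{\eta_n}2+\mathbb I(n<m)\sqrt{\frac{2\lambda\log m}{n}}\qquad\text{for all }k\text{ and all }n\ge1.
$$
These sets increase with $m$, and each contains the noiseless array. A union bound gives
$$
\mathbb P_\mu(E_m^c)\le2K\sum_{n<m}e^{-\frac12\left(n^{1/4}/2+\sqrt{2\lambda\log m}\right)^2}+2K\sum_{n\ge m}e^{-\sqrt n/8}
=O\Big(m^{-\lambda}e^{-\frac12\sqrt{\log m}}\Big). \tag{7}
$$
For the last step, expand the square and use $\sum_ne^{-\sqrt n/8}<\infty$.

By Lemma 2 below, $\mathbb P_\mu(N_k(T)>m)\le\mathbb P_\mu(E_m^c)$ whenever $m\ge\max\{2,n_k(T)\}$. Lemma 9 then yields, for $1\le p\le\lambda$,
$$
\mathbb E_\mu\big[N_k(T)^p;\,N_k(T)>n_k(T)\big]=o\big((\log T)^{p-\lambda}\big). \tag{8}
$$
The cases $p=1$ and $p=\lambda$ prove the first two claims.

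Now suppose the gaps are resolved. Lemma 3 provides $m(T)$ of order $\log T$ such that, on $E_{m(T)}$, the sub-optimal counts equal those of the noiseless run at all times $t\ge T$. Since $\mathbb P_\mu(E_{m(T)})\to1$, this proves (5).

For large $T$, the noiseless count of arm $k$ is at most $n_k(T)$, by Lemma 2 with $m=2$. Therefore
$$
|R(T)-r_\mu(T)|\le\sum_{k:\Delta_k>0}\Delta_k\Big(n_k(T)\,\mathbb I\big(E_{m(T)}^c\big)+N_k(T)\,\mathbb I\big(N_k(T)>n_k(T)\big)\Big).
$$
By (7) and (8), the right side has $p$-th moment $o((\log T)^{p-\lambda})$. Since $M_p(T,\mu)\le2^p\,\mathbb E_\mu|R(T)-r_\mu(T)|^p$, we obtain (6). ∎

The next two lemmas are deterministic statements about reward arrays.

**Lemma 2.** *Fix an array in $E_m$. Suppose the arm played at time $t$ has $n\ge m$ previous plays. Then any arm $j$ with $s<n$ previous plays satisfies*
$$
\Delta_j\sqrt s\ge\sqrt{2\lambda\log t}-\sqrt{2\lambda\log m}>0. \tag{9}
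$$
*In particular, every optimal arm has at least $n$ previous plays. Moreover, for every sub-optimal arm $k$ and all $t\ge1$,*
$$
N_k(t)\le\max\{m,n_k(t)\}. \tag{10}
$$

*Proof of Lemma 2.* Since $n\ge m\ge2$, we have $t>K$ and $t>m$. No arm with fewer than $n$ plays is due. A leader therefore has at least $n$ plays, so $\widehat\mu_*(t)\le\mu_*+\eta_n/2$. Arm $j$ is not due, and hence
$$
\sqrt{\frac{2\lambda\log t}s}\le\widehat\mu_*(t)-\widehat\mu_j(s)-\eta_s\le\Delta_j+\sqrt{\frac{2\lambda\log m}s}.
$$
This proves (9).

The optimal arms thus have at least $n$ plays, which gives $\widehat\mu_*(t)\ge\mu_*-\eta_n/2$. If the arm $k$ played at time $t$ is sub-optimal, the argument of $q_n$ in (4) is at least $\Delta_k-2\eta_n$. As $k$ is due, $\ell_k(n)<2\lambda\log t$, and so $N_k(t)=n+1\le n_k(t)$. This applies to every play that takes the count above $m$. Since $n_k$ is nondecreasing, (10) follows. ∎

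**Lemma 3.** *Suppose all positive gaps of $\mu$ are resolved, and let $m(T)=\lfloor\lambda\log(T)/(2\Delta_{\max}^2)\rfloor$. For all sufficiently large $T$, any two arrays in $E_{m(T)}$ give the same value of $N_k(t)$ for every sub-optimal arm $k$ and every $t\ge T$.*

*Proof of Lemma 3.* Write $m=m(T)$, fix an array in $E_m$, and let $t>T/2$. Each requirement below that $T$ be large is independent of the array and of $t$.

Some arm has at least $(t-1)/K$ plays before time $t$. At the time $t'$ of the last of these, it had $n\ge t/(2K)\ge m$ previous plays, and $t'>T/(4K)$. Apply Lemma 2 at time $t'$. Every optimal arm has at least $t/(2K)$ plays. Every arm has at least $m$ plays, because the middle term of (9) is at least $(1-o(1))\sqrt{2\lambda\log T}$, whereas $\Delta_{\max}\sqrt m\le\frac12\sqrt{2\lambda\log T}$.

By (10), the sub-optimal counts are $O(\log t)$. So just before time $t$, each sub-optimal arm has at least $m$ plays, and has fewer plays than each optimal arm.

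For large $T$ we have $\eta_m<\Delta_{\min}$, so every leader at time $t$ is optimal. For a sub-optimal arm $k$ with $n$ previous plays, it follows that $|\widehat\mu_*(t)-\mu_*|\le\eta_n/2$. The argument of $q_n$ in (4) thus lies in $[\Delta_k-2\eta_n,\Delta_k]$. Since $\Delta_k$ is resolved and $n\ge m$ is large, $q_n$ is constant on this interval. Therefore
$$
\text{arm }k\text{ is due at time }t\iff N_k(t-1)<n_k(t). \tag{11}
$$

Due sub-optimal arms take precedence over optimal arms, and an optimal arm is played if none is due. So for $t>T/2$, the vector of sub-optimal counts at time $t$ is a function of $t$ and of the vector at time $t-1$. This function is the same for all arrays in $E_m$.

It remains to show that two runs meet. If an optimal arm is played at a time $t>T/2$, then (10), (11) and $N_k(t)\ge m$ give $N_k(t)=\max\{m,n_k(t)\}$ for every sub-optimal $k$. Each run makes only $O(\log T)$ sub-optimal plays by time $T$. Hence both runs play an optimal arm at some common time in $(T/2,T]$. Their sub-optimal counts agree at that time and at all later times. ∎

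### 2.2 Extension to Refining Grids

Refining the grid slowly removes the slack between $\lambda$ and $\rho$, at the cost of an exceptional set of gaps. Recall that $x$ is a *Liouville number* if for every $j$ there are integers $i$ and $d\ge2$ with $0<|x-i/d|<d^{-j}$. These numbers are irrational and form a set of Lebesgue measure zero.

**Theorem 2.** *Let $\lambda=\rho\ge1$ and $G_n=\{0,1/d_n,2/d_n,\dots\}$, where $d_n$ is the largest power of two not exceeding $1+\log n$. Then gap rounding belongs to $\Pi_\rho$, and $M_\rho(T,\mu)=O(\log^\rho T)$ for every $\mu$. If no gap of $\mu$ is a Liouville number, then (5) and (6) hold.*

With $\rho=1$, this algorithm attains the Lai–Robbins bound everywhere and has eventually deterministic regret almost everywhere.

*Proof of Theorem 2.* The grids are nested and $d_n\to\infty$, so $q_\infty(\Delta)=\Delta$. If $\Delta$ is not resolved, then $[\Delta-2\eta_n,\Delta)$ contains a grid point $i/d_n$ for infinitely many $n$. For these $n$,
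$$
0<\Delta-\frac i{d_n}\le2n^{-1/4}\le2e^{-(d_n-1)/4}.
$$
Hence $\Delta$ is a Liouville number. All the claims now follow from Lemma 1. ∎

## 3 Analysis of Arbitrary Algorithms

There are two obstructions to concentration. One comes from rare runs on which the optimal arm is neglected, and the other from typical runs. We derive both from the Neyman–Pearson inequality in Lemma 8.

### 3.1 Lower Bounds from Atypical Behavior

We first show that the exponents in Theorems 1 and 2 cannot be improved beyond $p-\rho$ in any environment in $\Theta$.

**Theorem 3.** *Let $p,\rho\ge1$. For every algorithm in $\Pi_\rho$ and every $\mu\in\Theta$,*
$$
M_p(T,\mu)\ge T^{\,p-\rho-o(1)}\qquad\text{and}\qquad M_p(T,\mu)\ge(\log T)^{\,p-\rho-o(1)}.
$$

*Proof of Theorem 3.* Fix $h,\epsilon>0$. Let $\mu'$ be obtained by lowering the mean of arm $k^*$ by $\Delta_{\min}+h$, so that this arm has gap $h$ in $\mu'$. Put $n=2\rho(1+\epsilon)\log(t)/h^2$ and $B=\{N_{k^*}(t)\le n\}$. By (2) and Markov's inequality, $\liminf_t\mathbb P_{\mu'}(B)\ge\epsilon/(1+\epsilon)$. Lemma 8 gives
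$$
\mathbb P_\mu(B)\ge\Phi\big(-O(1)-(\Delta_{\min}+h)\sqrt n\big)=t^{-\rho(1+\epsilon)(1+\Delta_{\min}/h)^2-o(1)}.
$$
In environment $\mu$, the event $B$ implies $S(t)\ge t/2$ for large $t$. Letting $h\to\infty$ and $\epsilon\to0$, we get
$$
\mathbb P_\mu(S(t)\ge t/2)\ge t^{-\rho-o(1)}. \tag{12}
$$

Let $c_\mu=4(\rho C(\mu)+1)/\Delta_{\min}$, let $T$ be large, and let $c_\mu\log T\le t\le T$. Then $\mathbb E_\mu R(T)\le\Delta_{\min}t/4$. On the event $S(t)\ge t/2$, we have $R(T)\ge\Delta_{\min}t/2$. Therefore
$$
M_p(T,\mu)\ge(\Delta_{\min}t/4)^p\;\mathbb P_\mu(S(t)\ge t/2). \tag{13}
$$
Combine (12) and (13), first with $t=T$ and then with $t=\lceil c_\mu\log T\rceil$. ∎

### 3.2 Lower Bounds from Typical Behavior

We now consider any algorithm that satisfies the weak law of large numbers
$$
\frac{N_k(T)}{\log T}\xrightarrow{\ \mathbb P_\mu\ }\frac{2\rho}{\Delta_k^2}\qquad\text{for all }\mu\in\Theta\text{ and }k\ne k^*. \tag{14}
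$$
Let $v(\mu)=\sqrt{8\rho H(\mu)}$ be the standard deviation in (1). Although (14) specifies no rate of convergence, it forces fluctuations of at least this size.

**Theorem 4.** *If an algorithm satisfies (14), then the following hold for generic $\mu$.*

*(a) For every $p\ge1$,*
$$
\limsup_{T\to\infty}\ \inf_{b\in\mathbb R}\frac{\mathbb E_\mu|R(T)-b|^p}{(\log T)^{p/2}}\ge v(\mu)^p\,\mathbb E|Z|^p .
$$

*(b) If $(R(T)-b_T)/\sqrt{\log T}\Rightarrow\xi$ for some constants $b_T$, then $\xi$ has the law of $g(Z)$ for a function $g$ with $g(z)-g(y)\ge v(\mu)(z-y)$ for all $y<z$. In particular, a normal limit has variance at least $8\rho H(\mu)$.*

*Proof of Theorem 4.* Define the lower and upper quantiles
$$
Q_T^-(\mu,z)=\inf\{x:\mathbb P_\mu(R(T)\le x)\ge\Phi(z)\},\qquad Q_T^+(\mu,z)=\inf\{x:\mathbb P_\mu(R(T)\le x)>\Phi(z)\}.
$$
For $y<z$, define the normalized spread
$$
D_T(\mu;y,z)=\frac{Q_T^-(\mu,z)-Q_T^+(\mu,y)}{\sqrt{\log T}}\ge0 .
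$$
The main step is to show that, for any finite list of triples $(y_i,z_i,w_i)$ with $y_i<z_i$ and $w_i>0$,
$$
\limsup_{T\to\infty}\sum_iw_iD_T(\mu;y_i,z_i)\ge v(\mu)\sum_iw_i(z_i-y_i) \tag{15}
$$
for generic $\mu$. This is Lemma 4. There are countably many rational lists, so a generic $\mu$ satisfies (15) for all of them. Fix such a $\mu$.

For (a), let $g_T=Q_T^-(\mu,\cdot)$, so that $R(T)$ has the law of $g_T(Z)$. By Hölder's inequality, for any $b$,
$$
\|R(T)-b\|_p\,\|Z\|_p^{p-1}\ge\mathbb E\big[(g_T(Z)-b)\operatorname{sign}(Z)|Z|^{p-1}\big]=\int_0^\infty\big(g_T(z)-g_T(-z)\big)z^{p-1}\phi(z)\,dz .
$$
Fix $j\ge2$ and put $z_i=i/j$. For $1\le i\le j^2$, choose a rational $w_i$ whose ratio to $\int_{z_i}^{z_{i+1}}z^{p-1}\phi(z)\,dz$ lies in $[1-1/j,1]$. By monotonicity of $g_T$, the right side above is at least $\sqrt{\log T}\sum_iw_iD_T(\mu;-z_i,z_i)$. As $j\to\infty$, we have $\sum_i2w_iz_i\to\mathbb E|Z|^p$. So (15) proves (a).

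For (b), let $g(z)$ be the lower $\Phi(z)$-quantile of $\xi$. Given $y<z$, take rationals $y',z'$ with $y<y'<z'<z$. Weak convergence implies $\limsup_TD_T(\mu;y',z')\le g(z)-g(y)$. By (15), the left side is at least $v(\mu)(z'-y')$. Now let $y'\downarrow y$ and $z'\uparrow z$. ∎

**Lemma 4.** *Under (14), for any finite list $(y_i,z_i,w_i)$ with $y_i<z_i$ and $w_i>0$, inequality (15) holds for generic $\mu$.*

*Proof of Lemma 4.* Write $L=\log T$ and $f(\mu)=2\rho H(\mu)$. Then $v=2\sqrt f$, and $S(T)/L\to f(\mu)$ in probability.

*Step 1: reduction to a segment.* For fixed $T$, the count vector takes finitely many values. Their probabilities are continuous in $\mu$, by Scheffé's lemma. So the laws of $R(T)$ and $S(T)/f(\mu)$ are weakly continuous on $\Theta$. Consequently $Q_T^-$ is lower semicontinuous in $\mu$, $Q_T^+$ is upper semicontinuous, and $D_T$ is lower semicontinuous.

The set where (15) fails is therefore covered by the relatively closed sets
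$$
F_{\beta,T_0}=\Big\{\mu\in\Theta:\ \sum_iw_iD_T(\mu;y_i,z_i)\le(1-\beta)v(\mu)\sum_iw_i(z_i-y_i)\ \text{ for all }T\ge T_0\Big\},
$$
where $\beta\in(0,1)$ is rational and $T_0\ge2$ is an integer. It suffices to show that each has empty interior. Suppose instead that $F_{\beta,T_0}$ contains an open ball. Put $\kappa=\beta/2$, and choose $\epsilon\in(0,1/2)$ such that
$$
\frac{(1-\kappa)(1-\epsilon)}{1+2\epsilon}>1-\beta,\qquad\Phi\big(y_i+\kappa(z_i-y_i)\big)-\epsilon>\Phi(y_i)\ \text{ for all }i. \tag{16}
$$

For each integer $T_1\ge2$, consider the set of $\mu$ in the ball satisfying
$$
\mathbb P_\mu\Big(\Big|\frac{S(T)}{f(\mu)L}-1\Big|\le\epsilon\Big)\ge1-\epsilon\qquad\text{for all }T\ge T_1 .
$$
These sets are relatively closed, and by (14) they cover the ball. By Baire's theorem, one of them contains a smaller ball.

Take a segment $\{\mu(s):0\le s\le a\}$ in the smaller ball, with $\mu(s)$ as in Section 1.1, and let $f_0=f(\mu(0))$. Shrink $a>0$ so that $f_0\le f(\mu(s))\le(1+\epsilon/2)f_0$ on the segment. Then the event
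$$
B=\{(1-2\epsilon)f_0L\le S(T)\le(1+2\epsilon)f_0L\}
$$
satisfies $\mathbb P_s(B)\ge1-\epsilon$ for all $s\in[0,a]$ and $T\ge T_1$.

*Step 2: comparison of nearby quantiles.* Fix a pair $(y,z)$ from the list, and put
$$
d=\frac{(1-\kappa)(z-y)}{\sqrt{(1+2\epsilon)f_0L}} .
$$
Let $0\le s\le a-d$. The event $B'=\{R_s>Q_T^-(\mu(s),z)\}$ has $\mathbb P_s(B')\le\Phi(-z)$. Lemma 8, applied to the set of all sub-optimal arms, gives
$$
\mathbb P_{s+d}(B\cap B')\le\Phi\big(-z+(1-\kappa)(z-y)\big)=1-\Phi\big(y+\kappa(z-y)\big).
$$
By (16), it follows that $\mathbb P_{s+d}(B\setminus B')>\Phi(y)$. On $B\setminus B'$, identity (3) gives $R_{s+d}\le Q_T^-(\mu(s),z)-d(1-2\epsilon)f_0L$. Hence
$$
Q_T^+(\mu(s+d),y)\le Q_T^-(\mu(s),z)-d(1-2\epsilon)f_0L .
$$
In terms of $u_T(s)=Q_T^+(\mu(s),y)/L$, this reads
$$
D_T(\mu(s);y,z)\ge d\sqrt L\left(\frac{u_T(s+d)-u_T(s)}d+(1-2\epsilon)f_0\right). \tag{17}
$$

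*Step 3: averaging along the segment.* By (14), $u_T(s)\to u(s):=\rho C(\mu(s))$ for each $s$. By (3), $u'(s)=f(\mu(s))\ge f_0$. The functions $u_T$, $T\ge T_1$, are uniformly bounded on $[0,a]$, because $R_s/L$ is uniformly bounded on $B$ and $\mathbb P_s(B)\ge1-\epsilon>\Phi(y)$.

Let $\psi$ be a smooth probability density with compact support in $(0,a)$. Since $d\to0$, dominated convergence gives
$$
\int\psi(s)\frac{u_T(s+d)-u_T(s)}d\,ds=\int\frac{\psi(s-d)-\psi(s)}d\,u_T(s)\,ds\longrightarrow-\int\psi'u=\int\psi u'\ge f_0 .
$$
Integrating (17), we obtain
$$
\liminf_{T\to\infty}\int\psi(s)D_T(\mu(s);y,z)\,ds\ge\frac{(1-\kappa)(1-\epsilon)}{1+2\epsilon}\cdot2\sqrt{(1+2\epsilon)f_0}\;(z-y).
$$
On the segment, $v(\mu(s))\le2\sqrt{(1+2\epsilon)f_0}$. Summing over the list with weights $w_i$ and using (16) contradicts the inclusion of the segment in $F_{\beta,T_0}$. ∎

### 3.3 The Critical Budget

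When $\rho=p$, controlling the tail uses up the entire exploration budget. This forces (14), so Theorem 4 applies.

**Theorem 5.** *Let $p\ge1$.*

*(a) Suppose an algorithm in $\Pi_p$ has $M_p(T,\mu)\le T^{o(1)}$ for every $\mu\in\Theta$. Then it satisfies (14) with $\rho=p$. For generic $\mu$,*
$$
\limsup_{T\to\infty}\frac{M_p(T,\mu)}{(\log T)^{p/2}}\ge\big(8pH(\mu)\big)^{p/2}\,\mathbb E|Z|^p. \tag{18}
$$

*(b) If $\rho>p$, no algorithm in $\Pi_\rho$ has $M_p(T,\mu)\le(\log T)^{p-\rho+o(1)}$ for every $\mu\in\Theta$.*

For $p=1$ the moment hypothesis in (a) is automatic, so Theorem 4 covers every algorithm attaining the Lai–Robbins bound. By Theorem 2, the set on which (18) holds can have Lebesgue measure zero. Part (b) shows that the strict inequality $\lambda<\rho$ in Theorem 1 is necessary.

*Proof of Theorem 5.* Under the hypothesis of (a), inequality (13) with $t=T$ gives condition (19) below with $\rho=p$. Lemma 5 yields (14), and Theorem 4(a) yields (18).

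Suppose an algorithm as in (b) exists. Inequality (13) with $T=\lfloor e^{t/c_\mu}\rfloor$ gives $\mathbb P_\mu(S(t)\ge t/2)\le t^{-\rho+o(1)}$, which is again (19). By Lemma 5 and Theorem 4(a), $M_p(T,\mu)$ is unbounded for some $\mu$. This contradicts the assumed bound, which tends to zero. ∎

**Lemma 5.** *Suppose an algorithm satisfies*
$$
\mathbb P_\mu(S(T)\ge T/2)\le T^{-\rho+o(1)}\qquad\text{for every }\mu\in\Theta. \tag{19}
$$
*Then $\mathbb E_\mu\big(2\rho/\Delta_k^2-N_k(T)/\log T\big)^+\to0$ for all $\mu\in\Theta$ and $k\ne k^*$. If the algorithm also belongs to $\Pi_\rho$, then (14) holds.*

*Proof of Lemma 5.* Fix $\epsilon>0$, and let $\mu'\in\Theta$ be obtained by raising $\mu_k$ by $\Delta_k+\epsilon$. Put
$$
B=\{N_k(T)\le2\rho\log(T)/(\Delta_k+2\epsilon)^2\}.
$$
Arm $k$ is optimal in $\mu'$, so (19) gives $\mathbb P_{\mu'}(B)\le T^{-\rho+o(1)}$. By Lemma 8,
$$
\mathbb P_\mu(B)\le\Phi\left(-\sqrt{2\rho\log T}\Big(1-o(1)-\frac{\Delta_k+\epsilon}{\Delta_k+2\epsilon}\Big)\right)\to0 .
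$$
As $\epsilon$ is arbitrary, the first claim follows by bounded convergence. Combining it with (2) and the identity $|x|=x+2(-x)^+$ gives $\mathbb E_\mu|N_k(T)/\log T-2\rho/\Delta_k^2|\to0$. ∎

## 4 Analysis of UCB

Let UCB($\rho$) be the algorithm of Auer et al. (2002) with its exploration scaled by $\rho$. It plays each arm once, and at time $t>K$ it plays an arm maximizing the index
$$
\widehat\mu_k(N_k(t-1))+\sqrt{\frac{2\rho\log t}{N_k(t-1)}} .
$$
To match (18), we need the $\rho$-th moment to converge in the CLT (1). This is a borderline case, since by (12) the tail exponent of the regret is no better than $\rho$. The proof rests on a sub-polynomial factor in the tail, and it rederives (1) for UCB along the way.

**Theorem 6.** *Let $\rho\ge1$. Then UCB($\rho$) belongs to $\Pi_\rho$. For $p>\rho$, it satisfies $M_p(T,\mu)=O(T^{p-\rho})$ for every $\mu$. For $1\le p\le\rho$, uniformly on compact subsets of $\Theta$,*
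$$
\frac{M_p(T,\mu)}{(\log T)^{p/2}}\to\big(8\rho H(\mu)\big)^{p/2}\,\mathbb E|Z|^p. \tag{20}
$$

*Proof of Theorem 6.* Write $L=\log T$, $u=\sqrt{2\rho L}$ and $\nu_k=u^2/\Delta_k^2$. Lemmas 6 and 9 give $\mathbb E_\mu N_k(T)\le\theta\nu_k+O(1)$ for each $\theta>1$. They also give $\mathbb E_\mu N_k(T)^p=O(T^{p-\rho})$ for $p>\rho$. This proves the first two claims.

For (20), it suffices to consider a sequence of horizons $T\to\infty$ and environments $\mu=\mu_T\to\mu_\infty\in\Theta$. All estimates below are uniform along this sequence. Put $Z_k(n)=\sqrt n\,(\widehat\mu_k(n)-\mu_k)$, and let $\mathcal E$ be the event that:

1. $N_k(T)\le2\nu_k$ and $N_k(\lfloor T^{1/8}\rfloor)\le\nu_k/5$ for all $k\ne k^*$;
2. $Z_k(n)\ge-u/3$ for all $k\ne k^*$ and $1\le n\le2\nu_k$;
3. $\widehat\mu_{k^*}(s)+\sqrt{\rho L/(4s)}\ge\mu_*-1/L$ for all $s\ge1$;
4. $\widehat\mu_{k^*}(s)+u/\sqrt s\le\mu_*+1/L$ for all $T/2\le s\le T$.

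By Lemma 6 with $\theta=3/2$, condition 1 fails with probability $o(L^{-\rho})$. By union bounds, conditions 2, 3 and 4 fail with probabilities $O(LT^{-\rho/9})$, $O(L^2T^{-\rho/8})$ and $O(Te^{-T/(16L^2)})$. Hence $\mathbb P(\mathcal E^c)=o(L^{-\rho})$. Together with Lemmas 6 and 9, this gives, for $p\le\rho$,
$$
\mathbb E\big[|R(T)-\rho C(\mu)L|^p;\mathcal E^c\big]\le O(L^p)\,\mathbb P(\mathcal E^c)+O\Big(\sum_{k\ne k^*}\mathbb E[N_k(T)^p;N_k(T)>2\nu_k]\Big)=o(1). \tag{21}
$$

Now work on $\mathcal E$ with $T$ large, and fix $k\ne k^*$. By condition 1, the last play of $k^*$ through time $T$ occurs after time $T/2$ and follows at least $T/2$ earlier plays of $k^*$. Let $j\le N_k(T)$ be the count of arm $k$ at that time. Comparing indices and using condition 4, we get
$$
\widehat\mu_k(j)+\sqrt{2\rho\log(T/2)/j}\le\mu_*+1/L .
$$
Multiplying by $\sqrt j=O(\sqrt L)$ gives
$$
\Delta_k\sqrt j\ge u+Z_k(j)-O(L^{-1/2}). \tag{22}
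$$

By condition 2, this implies $j\ge\nu_k/3$. By condition 1, the last play of arm $k$ therefore occurs after time $T^{1/8}$. At that time the index of $k^*$ is at least $\mu_*-1/L$, by condition 3. With $n=N_k(T)-1$, it follows that
$$
\Delta_k\sqrt n\le u+Z_k(n)+O(L^{-1/2}). \tag{23}
$$
Put $\xi_k=\Delta_k\sqrt{N_k(T)}-u$. We have $j,n\in[\nu_k/4,2\nu_k]$, and (22) and (23) give
$$
Z_k(j)-O(L^{-1/2})\le\Delta_k\sqrt j-u\le\xi_k\le Z_k(n)+O(L^{-1/2}). \tag{24}
$$

By Doob's inequality, $\max_{\nu_k/4\le i\le2\nu_k}|Z_k(i)|$ has bounded moments of every order. By (24), the same is true of $\xi_k\mathbb I(\mathcal E)$, and both $j/\nu_k$ and $n/\nu_k$ tend to $1$ in probability. Kolmogorov's maximal inequality then shows that $Z_k(j)$ and $Z_k(n)$ both equal $Z_k(\lfloor\nu_k\rfloor)+o_{\mathbb P}(1)$. Thus $(\xi_k)_{k\ne k^*}$ converges in law to a vector of independent standard normals. Consequently,
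$$
\Xi_T:=\frac{R(T)-\rho C(\mu)L}{\sqrt L}=\sum_{k\ne k^*}\frac{2u\xi_k+\xi_k^2}{\Delta_k\sqrt L}\Rightarrow N\big(0,8\rho H(\mu_\infty)\big).
$$
The variables $\Xi_T\mathbb I(\mathcal E)$ have bounded moments of every order. With (21), this makes $|\Xi_T|^p$ uniformly integrable. Hence $\mathbb E\,\Xi_T\to0$, and (20) follows. ∎

**Lemma 6.** *Let $\theta>1$, $\mu\in\mathbb R^K$ and $\Delta_k>0$. Under UCB($\rho$), for all integers $n\ge\max\{2,\,2\theta\rho\log(T)/\Delta_k^2\}$,*
$$
\mathbb P_\mu(N_k(T)>n)\le c_1n^{-\rho}e^{-c_2\sqrt{\log n}},
$$
*where $c_1,c_2>0$ depend only on $\theta$, $\rho$ and a lower bound on $\Delta_k$.*

*Proof of Lemma 6.* Let $\delta=\Delta_k(1-\theta^{-1/2})/2$, and fix an optimal arm $k^*$. If $N_k(T)>n$, then arm $k$ is played with $n$ previous plays at some time $t\in(n,T]$. If $\widehat\mu_k(n)\le\mu_k+\delta$, its index at that time is at most $\mu_*-\delta$. In that case $\widehat\mu_{k^*}(s)+\sqrt{2\rho\log(n)/s}\le\mu_*-\delta$ for some $s\ge1$. Therefore
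$$
\mathbb P_\mu(N_k(T)>n)\le e^{-n\delta^2/2}+\sum_{s\ge1}e^{-\frac12\left(\delta\sqrt s+\sqrt{2\rho\log n}\right)^2}\le e^{-n\delta^2/2}+\frac2{\delta^2}\,n^{-\rho}e^{-\delta\sqrt{2\rho\log n}} .
$$
The right side decreases in $\delta$ and has the required form. ∎

## 5 Uniformity and Model Mis-specification

Gap rounding takes longer to settle when a gap lies just above a grid point, so the convergence in Theorem 1 is only pointwise. To measure what can be guaranteed locally uniformly, define for an algorithm $\pi$
$$
V(\pi)=\sup_{\mathcal K\subset\Theta\text{ compact}}\ \limsup_{T\to\infty}\ \sup_{\mu\in\mathcal K}\frac{\operatorname{Var}_\mu R(T)}{H(\mu)\log T}.
$$
Under this criterion, the variance in (1) at $\rho=2$ cannot be improved with any logarithmic exploration budget.

**Theorem 7.** *If $\pi$ satisfies $\mathbb E_\mu R(T)=O(\log T)$ for every $\mu\in\Theta$, then $V(\pi)\ge16$. Equality holds for UCB(2).*

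*Proof of Theorem 7.* The claim about UCB(2) is (20) with $p=\rho=2$.

For the lower bound, assume $V=V(\pi)<\infty$. Then $\mathbb E_\mu R(T)^2=O(\log^2T)$ for each $\mu\in\Theta$, so (19) holds with $\rho=2$. By Lemma 5, $\liminf_T\mathbb E_\mu R(T)/\log T\ge2C(\mu)$ throughout $\Theta$.

Fix $\mu\in\Theta$ and $0<a<\Delta_{\min}$. By Lemma 7 and (3),
$$
4\big(\mathbb E_aR_a-\mathbb E_0R_0\big)\le\int_0^a\operatorname{Var}_s(R_s)\,ds\le(V+o(1))\,\frac{C(\mu(a))-C(\mu)}2\,\log T .
$$
Dividing by $\log T$ and letting $T\to\infty$ gives
$$
8\,C(\mu(a))-4\limsup_{T\to\infty}\frac{\mathbb E_\mu R(T)}{\log T}\le\frac V2\,C(\mu(a)).
$$
As $a\uparrow\Delta_{\min}$, we have $C(\mu(a))\to\infty$. Hence $V\ge16$. ∎

**Lemma 7.** *For every algorithm, every $T$, every $\mu\in\Theta$ and every $s<\Delta_{\min}$,*
$$
\operatorname{Var}_s(R_s)\ge4\,\frac{d}{ds}\mathbb E_sR_s .
$$

*Proof of Lemma 7.* Let
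$$
W=\sum_{t\le T}\mathbb I(A(t)\ne k^*)\,\big(Y(t)-\mu_{A(t)}-s\big).
$$
Under $\mathbb P_s$ this is a sum of martingale differences, with $\mathbb E_sW=0$ and $\mathbb E_sW^2=\mathbb E_sS(T)$. The likelihood ratio of $\mathbb P_{s+h}$ to $\mathbb P_s$ for the first $T$ rounds is $\exp(hW-h^2S(T)/2)$. By (3),
$$
\mathbb E_{s+h}R_{s+h}=\mathbb E_s\big[(R_s-hS(T))\,e^{hW-h^2S(T)/2}\big].
$$
Here $R_s$ and $S(T)$ are bounded and $W$ has all exponential moments, so the right side is smooth in $h$. Differentiating at $h=0$ gives $\frac d{ds}\mathbb E_sR_s=\operatorname{Cov}_s(R_s,W)-\mathbb E_sW^2$. Therefore
$$
\operatorname{Var}_s(R_s)-4\,\frac d{ds}\mathbb E_sR_s=\operatorname{Var}_s(R_s-2W)\ge0 .
$$
∎

Finally, Fan and Glynn (2022) extend their CLT to arbitrary rewards with finite variance. The almost sure conclusions of Section 2 hold in the same generality, with a deterministic sequence that depends on the reward distributions only through their means.

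**Proposition 1.** *Suppose the rewards of each arm $k$ are iid with mean $\mu_k$ and finite variance. Then the algorithm of Theorem 1 satisfies (5). So does the algorithm of Theorem 2, provided no gap is a Liouville number.*

*Proof of Proposition 1.* By the law of the iterated logarithm, almost surely $|\widehat\mu_k(n)-\mu_k|\le\eta_n/2$ for all but finitely many pairs $(k,n)$. So the reward array almost surely lies in $E_m$ for all large $m$. Apply Lemma 3 to this array and the noiseless one. ∎

## Appendix A: Technical Lemmas

**Lemma 8.** *Let $\mu'$ be obtained from $\mu$ by adding $d\in\mathbb R$ to the mean of every arm in a set $J$. Let $B$ be an event determined by $A(1),\dots,A(T)$, on which $\sum_{k\in J}N_k(T)\le n$. Then, for any algorithm,*
$$
\mathbb P_{\mu'}(B)\le\Phi\big(\Phi^{-1}(\mathbb P_\mu(B))+|d|\sqrt n\big).
$$

*Proof of Lemma 8.* Generate the rewards as follows. If the $i$-th play of an arm in $J$ is a play of arm $k$, return $\mu_k+\zeta_i$. The $\zeta_i$ are iid $N(0,1)$ in environment $\mu$ and iid $N(d,1)$ in environment $\mu'$. All other randomness is independent of the $\zeta_i$ and has the same law in both environments.

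Run the algorithm until time $T$, or until it requests $\zeta_{\lfloor n\rfloor+1}$, in which case $B$ fails. This shows that $\mathbb I(B)$ is a randomized test based on $\zeta_1,\dots,\zeta_{\lfloor n\rfloor}$. By the Neyman–Pearson lemma, such a test of size $\alpha$ has power at most $\Phi(\Phi^{-1}(\alpha)+|d|\sqrt{\lfloor n\rfloor})$. ∎

**Lemma 9.** *Let $N$ take values in $\{0,\dots,T\}$, and let $m_0\ge2$ be an integer. Suppose $\mathbb P(N>m)\le c_1m^{-\lambda}e^{-c_2\sqrt{\log m}}$ for all integers $m\ge m_0$, where $c_1,c_2>0$. Then for $p\ge1$,*
$$
\mathbb E[N^p;N>m_0]\le\begin{cases}c\,m_0^{p-\lambda}e^{-(c_2/2)\sqrt{\log m_0}},&p\le\lambda,\\ c\,T^{p-\lambda},&p>\lambda,\end{cases}
$$
*where $c$ depends only on $c_1,c_2,p,\lambda$.*

*Proof of Lemma 9.* We may assume $m_0<T$. Summation by parts gives
$$
\mathbb E[N^p;N>m_0]=m_0^p\,\mathbb P(N>m_0)+\sum_{m=m_0}^{T-1}\big((m+1)^p-m^p\big)\mathbb P(N>m),
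$$
and $(m+1)^p-m^p\le p(2m)^{p-1}$. For $p\le\lambda$, use $m^{p-\lambda}\le m_0^{p-\lambda}$ and the convergence of $\sum_mm^{-1}e^{-(c_2/2)\sqrt{\log m}}$. For $p>\lambda$, use $\sum_{m<T}m^{p-\lambda-1}=O(T^{p-\lambda})$. ∎
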